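# Grouping Pauli Operators Can Reduce Direct Fidelity Estimation from Exponential to Constant Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping qubit-wise commuting Pauli operators has been reported to save a third of the copies in direct fidelity estimation of random 8-qubit states. We show that for suitable targets it removes the exponential cost altogether. For every $n$-qubit state with amplitudes $\pm2^{-k/2}$ on a $k$-dimensional intersecting binary code, one fixed partition gives an unbiased estimator with values in $\{0,\pm1\}$. For explicit cubic signs, any protocol that records one Pauli eigenvalue per copy needs $\Omega(2^k/\epsilon^2)$ copies, and $k$ can be $0.2n$. For these signs on a random code, the least variance of an unbiased estimator using local Pauli bases changes from constant to exponential at the rate $3-2\log_2(1+\sqrt2)\approx0.457$. With overlapping groups, there is a subspace encoding $\lfloor n/60\rfloor$ qubits in which every state has an unbiased estimator of variance $O(n^2)$, but needs $\Omega(2^{0.41n})$ copies without grouping. Conversely, a pure target with an unbiased local Pauli estimator of constant variance always has an ungrouped estimator of variance $O(2^{0.95n})$.

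## 1 Introduction

The fidelity between a prepared state and its intended target is a basic figure of merit for a quantum device. One would like to estimate it with single-qubit measurements, which add little noise of their own. An unbiased estimator is especially useful, because it converges to the true value whatever went wrong in the preparation.

Direct fidelity estimation (DFE) has both properties [1, 2]. Its cost is governed by the nonstabilizerness of the target [3, 4], and ranges from a constant for stabilizer states to order $d=2^n$ for generic ones. Classical shadows with local Pauli bases [5] have variance $o(d^{0.9675})$ for every target [6], a bound that is still exponential. The shadow overlap certifies almost all states from polynomially many local measurements [7], but as an estimator of the fidelity it is biased [8].

Barberà-Rodríguez, Navarro and Zambrano [9] proposed to sample groups of commuting Pauli operators in DFE. They bounded the cost by the worst-case cost of the standard protocol, and observed a 32% saving in copies for 8-qubit Haar-random states. The method has since been extended to channels [10]. The work closest to ours is that of Park et al. [11], who estimate the fidelity with any phase state from a constant number of copies, using an ancilla and an $n$-qubit fan-out gate. They also give a variant without entangling gates whose cost is set by the operator norms of the groups. They show that this cost never exceeds that of DFE, and find improvements numerically.

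Here we ask how large the gain from qubit-wise commuting (QWC) groups can be, and obtain four results.

1. For real phase states supported on an intersecting code, the estimator of Ref. [9], with one shot per group, costs as little as DFE of a stabilizer state. Some of these states need exponentially many ungrouped measurements.
2. For cubic phase states on random codes, the optimal variance of unbiased local Pauli protocols has a sharp threshold in the code rate.
3. With overlapping groups, there is a quantum code of positive rate in which *every* state has an unbiased estimator of polynomial variance and an exponential ungrouped cost.
4. For no pure target can an unbiased QWC protocol have constant variance if the ungrouped cost is much larger than $d^{0.95}$.

We know of no earlier targets that need exponentially many two-outcome Pauli measurements at fixed accuracy and yet have an unbiased, constant-variance estimator from local Pauli bases. Handling the phases in post-processing is an idea of Ref. [11]. The new ingredient is that the redundancy of a code can replace the entangling gate.

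Section 2 fixes the measurement models. Section 3 constructs the estimator, Section 4 compares it with lower bounds, and Section 5 concludes. The two longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Direct fidelity estimation

Let $\rho=|\psi\rangle\langle\psi|$ be the target and $\sigma$ an arbitrary $n$-qubit state, of which we receive independent copies. We want to estimate $F=\mathrm{Tr}(\rho\sigma)$. For a Pauli string $P$, write $\langle P\rangle=\mathrm{Tr}(\rho P)$. Then

$$\rho=\frac1d\sum_P\langle P\rangle P,\qquad \sum_P\langle P\rangle^2=d .$$

An *ungrouped protocol* measures one Pauli string on each copy and records only its eigenvalue. It may be adaptive and biased. Sampling $P$ proportionally to $|\langle P\rangle|$ gives an unbiased ungrouped estimator with values $\pm\mathcal D(\rho)$, where

$$\mathcal D(\rho)=\frac1d\sum_P|\langle P\rangle| .$$

### 2.2 Grouping Pauli operators

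For a local basis $B\in\{X,Y,Z\}^n$, write $P\in B$ if $P_i\in\{I,B_i\}$ for every $i$. A QWC group is a set of strings contained in one such basis. Given a partition of the strings into groups $G$, define

$$H_G=\frac1d\sum_{P\in G}\langle P\rangle P,\qquad \mathbf b_G=\big(\langle P\rangle/\sqrt d\big)_{P\in G}.$$

The protocol of Ref. [9] draws $\ell$ groups with probabilities $\|\mathbf b_G\|^2=\mathrm{Tr}H_G^2$. It measures the observable $H_G/\|\mathbf b_G\|^2$ on

$$m_G=\left\lceil\frac{2\|\mathbf b_G\|_1^2}{\|\mathbf b_G\|^4\,d\,\ell\,\epsilon^2}\ln\frac2\delta\right\rceil$$

copies. By the Cauchy–Schwarz inequality and $\sum_G\|\mathbf b_G\|^2=1$, the expected total is at least

$$\frac{2\ln(2/\delta)}{d\epsilon^2}\sum_G\frac{\|\mathbf b_G\|_1^2}{\|\mathbf b_G\|^2}\ \ge\ \frac{2\ln(2/\delta)}{\epsilon^2}\,\mathcal D(\rho)^2. \tag{1}$$

Thus no partition brings this prescription below the Hoeffding count of the ungrouped estimator above. We will see that the prescription can be exponentially larger than necessary.

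For lower bounds we allow a larger class. A *local protocol* measures each of a fixed number $N$ of copies in a basis $B\in\{X,Y,Z\}^n$, which may be random and may depend on the outcomes from earlier copies. Its output $\hat F$ is *unbiased* if $\mathbb E_\sigma\hat F=F$ for every $\sigma$. Define

$$V(\rho)=\inf\ N\sup_\sigma\mathrm{Var}_\sigma(\hat F),$$

where the infimum runs over unbiased local protocols. This includes overlapping QWC groups with arbitrary splitting of coefficients [12].

### 2.3 Linear codes

We identify vectors in $\mathbb F_2^n$ with their supports, and write $\bar u$ for the complement of $u$. Let $C$ be a linear code of dimension $k\ge1$. A vector $|\psi\rangle=\sum_{x\in C}c_x|x\rangle$ is a *phase state on $C$* if $|c_x|=2^{-k/2}$ for all $x\in C$. For $u\in C$, put

$$C_u=\{x\in C:\ x\subseteq u\}.$$

A nonzero codeword $u$ is *minimal* if $C_u=\{0,u\}$ [13]. Let $\beta(C)$ be the fraction of codewords that are nonzero and not minimal. Then $\beta(C)=0$ exactly when no two nonzero codewords have disjoint supports. Such a code is called *intersecting* [14].

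A *random code of rate $R$* is a uniformly random subspace of dimension $k=\lfloor Rn\rfloor$. Given that it contains $j$ fixed independent vectors, it contains a fixed vector outside their span with probability

$$\frac{2^k-2^j}{2^n-2^j}\le p:=2^{k-n}. \tag{2}$$

In particular, for $u\neq0$,

$$\mathbb E\big[\,|C_u|-2\ \big|\ u\in C\,\big]\le p\,2^{|u|}. \tag{3}$$

Two standard facts follow [13, 14].

- There are $3^n$ pairs of disjoint sets, so the code fails to be intersecting with probability at most $3^np^2$. This tends to zero for $R<1-\frac12\log_23\approx0.207$.
- For $R<1/2$, put $\eta=(1/2-R)/2$. Equation (3) and Hoeffding's inequality give $\mathbb E\beta\le2^{-n}\sum_u\min\{1,p2^{|u|}\}\le e^{-2\eta^2n}+2^{-\eta n}$. Hence $\beta$ is exponentially small with high probability.

## 3 Method

We use one partition for all targets. For $v\subseteq u\subseteq[n]$, let $G_{u,v}$ consist of the strings with $Y$ on $v$, $X$ on $u\setminus v$, and $I$ or $Z$ on each qubit of $\bar u$. Let $W_{u,v}$ be their common factor on $u$. Measuring the corresponding local basis returns an eigenvalue $s=\pm1$ of $W_{u,v}$ and a bit string $y$ on $\bar u$. For $u=0$ we set $s=1$.

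Summing over the choices of $I$ and $Z$ dephases the qubits in $\bar u$. Since $W_{u,v}|x\rangle=i^{|v|}(-1)^{v\cdot x}|x+u\rangle$, the operator of the group is

$$H_{u,v}=2^{-|u|}\sum_y\gamma_{u,v}(y)\,W_{u,v}\otimes|y\rangle\langle y|, \tag{4}$$

with real coefficients

$$\gamma_{u,v}(y)=\langle\psi|\big(W_{u,v}\otimes|y\rangle\langle y|\big)|\psi\rangle=i^{|v|}\sum_{x\in C:\ x|_{\bar u}=y}(-1)^{v\cdot x}\,\overline{c_{x+u}}\,c_x. \tag{5}$$

These vanish unless $u\in C$. The sum in Eq. (5) is empty or runs over a coset of $C_u$. If $u$ is minimal, the outcome $y$ therefore singles out at most one pair $\{x,x+u\}$. On the remaining qubits, the target collapses to a GHZ-type state whose relative phase can be computed after the measurement.

Suppose first that $c_x=2^{-k/2}(-1)^{f(x)}$ for an arbitrary function $f:C\to\mathbb F_2$. One round of the protocol is as follows.

1. Draw $u\in C$ uniformly, and draw $v$ uniformly among the subsets of $u$ of even size.
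2. Measure one copy of $\sigma$ in the basis of $G_{u,v}$, obtaining $s$ and $y$.
3. If $u$ is zero or minimal, and some $x\in C$ satisfies $x|_{\bar u}=y$, output $s\,(-1)^{|v|/2+v\cdot x+f(x)+f(x+u)}$. Otherwise output $0$.

A round requires only Gaussian elimination and two evaluations of $f$. The measurement does not depend on $f$.

To find the mean, let $O_{u,v}$ be the observable reported in step 3. For minimal $u$, the two terms of Eq. (5) cancel when $|v|$ is odd and agree when $|v|$ is even. In the even case,

$$H_{u,v}=2^{1-|u|-k}\,O_{u,v},$$

and the prefactor is the probability of drawing $(u,v)$. Similarly, $H_{0,0}=2^{-k}O_{0,0}$, where $O_{0,0}$ projects onto the span of the codewords. The mean output is therefore $F$ minus the contributions of the nonzero, nonminimal $u$. Each of these contributes the expectation of

$$\sum_{v\subseteq u}H_{u,v}=\sum_{x\in C}c_{x+u}\overline{c_x}\,|x+u\rangle\langle x|,$$

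an operator of norm $2^{-k}$. The bias is thus at most $\beta(C)$.

For minimal $u$, there are $2^{k-1}$ strings $y$ that extend to a codeword, so $O_{u,v}$ has rank $2^{|u|+k-1}$. Hence $\mathrm{Tr}H_{u,v}^2=2^{1-|u|-k}$, and likewise $\mathrm{Tr}H_{0,0}^2=2^{-k}$. For an intersecting code, step 1 therefore samples exactly the distribution $\|\mathbf b_G\|^2$. Together with Hoeffding's inequality, this proves our first result.

**Theorem 1.** *For every real phase state on $C$ and every $\sigma$, the protocol has outputs in $\{0,\pm1\}$ and bias at most $\beta(C)$. The mean of $\lceil2\epsilon^{-2}\ln(2/\delta)\rceil$ rounds is within $\epsilon+\beta(C)$ of $F$ with probability at least $1-\delta$. If $C$ is intersecting, the protocol is unbiased and coincides with the estimator of Ref. [9] for the partition $\{G_{u,v}\}$, with one shot per sampled group.*

Next we remove the bias for general codes and allow complex amplitudes. Let $|\psi\rangle$ be any vector supported on $C$, not necessarily normalized, with $|c_x|^2\le\lambda2^{-k}$. Define

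$$\kappa=2^{-k}\sum_{u\in C}|C_u|^{1/2},\qquad q_u=\frac{|C_u|^{1/2}}{2^k\kappa}.$$

Draw $u$ with probability $q_u$, draw $v\subseteq u$ uniformly, and output $\tilde X=s\,\gamma_{u,v}(y)/q_u$. By Eq. (4), $\mathbb E\tilde X=\langle\psi|\sigma|\psi\rangle$.

Given $u$, the distribution of $y$ depends only on the reduced state of $\sigma$ on $\bar u$, so $y$ is independent of $v$. The codewords in Eq. (5) have distinct restrictions to $u$. Parseval's identity then gives

$$\mathbb E_v\,\gamma_{u,v}(y)^2=\sum_{x\in C:\ x|_{\bar u}=y}|c_xc_{x+u}|^2\le\lambda^24^{-k}|C_u|.$$

Consequently, for every $\sigma$,

$$\mathbb E\tilde X^2\le\sum_{u\in C}\frac{\lambda^24^{-k}|C_u|}{q_u}=\lambda^2\kappa^2. \tag{6}$$

For a random code, write $\kappa\le\sqrt2+\xi$ with $\xi=2^{-k}\sum_{u\in C\setminus\{0\}}(|C_u|-2)^{1/2}$. Equations (2) and (3) and Jensen's inequality yield

$$\mathbb E\xi\le2^{-k}p\sum_u\big(p2^{|u|}\big)^{1/2}=2^{(k-3n)/2}(1+\sqrt2)^n\le2^{(R-R_*)n/2},$$

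where

$$R_*=3-2\log_2(1+\sqrt2)=0.4568\ldots$$

By Markov's inequality, with probability at least $1-1/n$,

$$\kappa\le\sqrt2+n\,2^{(R-R_*)n/2}. \tag{7}$$

Phase states have $\lambda=1$. Below the rate $R_*$, all of them therefore have unbiased estimators of variance at most $2+o(1)$.

## 4 Analytical benchmarks

### 4.1 Ungrouped protocols

We adapt the usual two-state argument for Pauli measurements [1, 4]. Let $\mathcal Z=\{Z^t:t\in C^\perp\}$ be the parity checks of $C$. Suppose the target is supported on $C$ and satisfies $|\langle P\rangle|\le\mu$ for all $P\notin\mathcal Z$. For $\epsilon\le1/6$, consider

$$\sigma_0=2^{-k}\sum_{x\in C}|x\rangle\langle x|,\qquad\sigma_1=(1-6\epsilon)\sigma_0+6\epsilon\rho .$$

Their fidelities with $\rho$ differ by $6\epsilon(1-2^{-k})>2\epsilon$. A protocol with error at most $\epsilon$ and success probability $2/3$ must therefore distinguish them.

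A string in $\mathcal Z$ gives $+1$ on both states. Any other string gives a fair coin on $\sigma_0$, and a coin with mean at most $6\epsilon\mu$ in modulus on $\sigma_1$. By the chain rule, the relative entropy of the record of $N$ copies under $\sigma_1$, with respect to that under $\sigma_0$, is at most $36N\epsilon^2\mu^2$. This holds even for adaptive choices. Pinsker's inequality requires the relative entropy to be at least $2/9$, so

$$N\ge\frac1{162\,\epsilon^2\mu^2}. \tag{8}$$

To make $\mu$ small, identify $C$ linearly with the field $\mathbb F_{2^k}$ and define the *cubic state*

$$|\psi_C\rangle=2^{-k/2}\sum_{x\in C}(-1)^{\mathrm{tr}(x^7)}|x\rangle,$$

where $\mathrm{tr}$ is the field trace. Since $x^7=x\cdot x^2\cdot x^4$ is a product of three linear maps, the phase has degree at most three in the bits of $x$. The state can thus be prepared with polynomially many Clifford and CCZ gates.

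Let $P\notin\mathcal Z$ be proportional to $X^uZ^t$. Its expectation vanishes unless $u\in C\setminus\{0\}$. In that case, for some field element $\tau$,

$$|\langle P\rangle|=2^{-k}\Big|\sum_x(-1)^{\mathrm{tr}\left((x+u)^7+x^7+\tau x\right)}\Big|.$$

The polynomial begins $ux^6+u^2x^5+\cdots$. Since $\mathrm{tr}(ux^6)=\mathrm{tr}(\sqrt u\,x^3)$, it may be replaced by one of degree exactly five. Weil's bound [15, Theorem 5.38] states that a polynomial of odd degree $e$ has a character sum of modulus at most $(e-1)2^{k/2}$. Hence

$$\langle P\rangle^2\le16\cdot2^{-k}\qquad(P\notin\mathcal Z). \tag{9}$$

Every ungrouped protocol for the cubic state therefore needs $\Omega(2^k/\epsilon^2)$ copies. Moreover, $\sum_{P\notin\mathcal Z}\langle P\rangle^2\ge d/2$, so $\mathcal D^2\ge2^k/64$. By Eq. (1), the prescription $m_G$ also asks for $\Omega(2^k/\epsilon^2)$ copies, whatever the partition.

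In contrast, Theorem 1 needs $O(1/\epsilon^2)$ copies on intersecting codes, which exist with $k=\lfloor0.2n\rfloor$ for large $n$.

### 4.2 Unbiased local protocols

To bound $V$ from below we use the Cramér–Rao argument. Choose real numbers $\Delta_P$, not all zero, for the non-identity strings. For small $|\theta|$, the operator $\sigma_\theta=(I+\theta\sum_P\Delta_PP)/d$ is a state.

In basis $B$, an outcome $z$ has probability $(1+\theta g_B(z))/d$. Here $g_B$ is a sum of distinct nonconstant parity functions, with coefficients $\Delta_P$ for $P\in B$. The likelihood ratio of a whole record, relative to $\theta=0$, is $\prod_j(1+\theta g_{B_j}(z_j))$. Differentiating the unbiasedness condition at $\theta=0$ gives

$$\frac1d\sum_P\Delta_P\langle P\rangle=\mathbb E_{\theta=0}\Big[\hat F\sum_{j=1}^Ng_{B_j}(z_j)\Big].$$

Given the past and $B_j$, the term $g_{B_j}(z_j)$ has mean zero and variance $\sum_{P\in B_j}\Delta_P^2$. The Cauchy–Schwarz inequality now yields

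$$V(\rho)\ge\frac{\big(\sum_P\Delta_P\langle P\rangle\big)^2}{d^2\max_B\sum_{P\in B}\Delta_P^2}. \tag{10}$$

In Appendix A we apply this to the cubic state. Combined with Eqs. (6) and (7), it gives the following threshold.

**Theorem 2.** *Fix $0<R<1$ and let $C$ be a random code of rate $R$. With probability $1-o(1)$:*

- *If $R<R_*$, every phase state on $C$ has $V\le2+o(1)$.*
- *If $R>R_*$, the cubic state satisfies*

$$2^{(\min\{R,2/3\}-R_*)n-O(\sqrt n)}\le V\le O(n^2)\,2^{(R-R_*)n}.$$

*Both upper bounds are achieved with the non-overlapping partition $\{G_{u,v}\}$.*

For the cubic state with $R\le2/3$, neither overlapping groups nor adaptivity between copies can therefore improve the exponent. The lower bound does need exact unbiasedness: for $R_*<R<1/2$, Theorem 1 still gives a bounded estimator with exponentially small bias.

### 4.3 Arbitrary encoded states

Equation (6) is useful only when the amplitudes are nearly flat, and this property is not preserved by superposition. However, in a random subspace of moderate dimension, the large amplitudes of every vector carry very little weight. In Appendix B we estimate their contribution with a second, overlapping family of groups.

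**Theorem 3.** *For all sufficiently large $n$, there exist a subspace $E$ of dimension $2^{\lfloor n/60\rfloor}$ and a distribution over local Pauli bases such that every pure target in $E$ has both of the following properties.*

- *One measurement drawn from this distribution gives an unbiased estimator of $F$ with variance $O(n^2)$ for every $\sigma$, including states outside $E$.*
- *Every ungrouped protocol with error $\epsilon\le1/6$ and success probability $2/3$ needs $\Omega(d^{0.41}/\epsilon^2)$ copies.*

The distribution does not depend on the target, so the target may be chosen after the data are taken. The subspace is obtained probabilistically, and we do not claim efficient post-processing for it.

### 4.4 A limit for all targets

Let $h$ be the binary entropy and $\alpha=\log_32$. Then $1/2<\alpha<3/4$ and $h(\alpha)<0.95$. We split $\mathcal D(\rho)$ at Pauli weight $\alpha n$.

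At most $2^{h(\alpha)n}3^{\alpha n}\le d^{1.95}$ strings have weight at most $\alpha n$. By Cauchy–Schwarz and purity, they contribute at most $d^{0.475}$ to $\mathcal D$.

Each basis contains at most $2^{h(\alpha)n}\le d^{0.95}$ strings of larger weight. Taking $\Delta_P=\mathrm{sgn}\langle P\rangle$ on the strings of larger weight in Eq. (10) bounds their contribution by $d^{0.475}\sqrt V$. Adding the two parts and squaring proves the last result.

**Theorem 4.** *Every pure state satisfies $\mathcal D(\rho)^2\le2\,d^{0.95}\,\big(1+V(\rho)\big)$.*

The table collects the separations at fixed accuracy. The rows for random codes hold with high probability.

| Target | Ungrouped copies | Grouped variance | Bias |
|---|---|---|---|
| Cubic state, intersecting code | $\Omega(2^k)$ | $\le1$ | $0$ |
| Cubic state, random code, $R<R_*$ | $\Omega(d^R)$ | $\le2+o(1)$ | $0$ |
| Cubic state, random code, $R<1/2$ | $\Omega(d^R)$ | $\le1$ | $2^{-\Omega(n)}$ |
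| Any state in $E$, overlapping groups | $\Omega(d^{0.41})$ | $O(n^2)$ | $0$ |

## 5 Conclusions

Sampling QWC groups can turn an exponential number of copies into a constant. On intersecting codes this happens with the estimator and the sampling distribution of Ref. [9], once the partition is suitably chosen and each sampled group is measured only once. The gain comes from cancellations inside a group, which the norm $\|\mathbf b_G\|_1$ does not detect. Extensive nonstabilizerness is therefore not in itself an obstacle to unbiased fidelity estimation with local Pauli bases.

Two questions remain open. First, how large can $\nu$ be for targets that need $d^{\nu}$ ungrouped copies at fixed accuracy and have $V=O(1)$? Our results place the supremum between $R_*$ and $0.95$, and the threshold $R_*$ is proved sharp only for the cubic states on random codes. Second, can the subspace in Theorem 3 be given an efficient encoder and efficient post-processing?

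## Appendix A: Variance above the threshold

We prove the lower bound in Theorem 2. Let $R>R_*$, $\omega=2-\sqrt2$, $w=\lfloor\omega n\rfloor$ and $r=\lceil\sqrt n\rceil$. We use the values

$$2h(\omega)+\omega=2\log_2(1+\sqrt2),\qquad h\Big(\frac{1+\omega}2\Big)<0.737,\qquad1-\omega>0.414. \tag{11}$$

**Counting codewords.** For $A\subseteq[n]$, let $L(A)$ be the number of codewords of weight $w$ contained in $A$, and let $M_A=\max\{1,p\binom{|A|}w\}$. We claim that, with probability $1-o(1)$,

$$L([n])\ge\frac p4\binom nw,\qquad L(A)\le16^rM_A\quad\text{for all }A. \tag{12}$$

The mean of $L([n])$ is at least $\frac p2\binom nw$, which is exponentially large because $h(\omega)>0.97$. By Eq. (2), the membership events of distinct nonzero vectors are negatively correlated. The variance is thus at most the mean, and Chebyshev's inequality gives the first bound.

For the second bound, expand $L(A)^r$ as a sum over $r$-tuples of weight-$w$ vectors in $A$. A tuple of rank $i$ is specified by the positions of $i$ independent entries, those entries, and the coordinates of the other entries in their span. There are at most $\binom ri\binom{|A|}w^i2^{i(r-i)}$ such tuples, and each lies in $C$ with probability at most $p^i$. Hence

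$$\mathbb E\,L(A)^r\le2^{2r^2}M_A^r .$$

Markov's inequality gives $\Pr[L(A)>16^rM_A]\le2^{-2r^2}\le4^{-n}$. A union bound over $A$ proves Eq. (12). Fix a code that satisfies it.

**The test strings.** Let $z_0=(n-w)/2-2\sqrt n$. Let $\mathcal T$ be the set of strings whose $X$ and $Y$ positions form a codeword of weight $w$, and which have at least $z_0$ letters $Z$. In Eq. (10), take $\Delta_P=\langle P\rangle$ on $\mathcal T$ and $\Delta_P=0$ elsewhere.

For a fixed $u\in C$, there are $d$ strings proportional to some $X^uZ^t$. Parseval's identity gives

$$\sum_t|\langle X^uZ^t\rangle|^2=d\sum_{x\in C}|c_xc_{x+u}|^2=d\,2^{-k}.$$

When $|u|=w$, Hoeffding's inequality shows that at most a fraction $e^{-8}$ of these strings have fewer than $z_0$ letters $Z$. By Eq. (9), they carry at most a fraction $16e^{-8}<1/2$ of the sum. Therefore

$$\sum_{P\in\mathcal T}\langle P\rangle^2\ge L([n])\,d\,2^{-k-1}. \tag{13}$$

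**Strings in one basis.** Let $A$ be the set of qubits on which $B$ measures $X$ or $Y$. We may assume $|A|\ge w$, since otherwise $\mathcal T\cap B$ is empty. Let $Q_A\le2^{n-w}$ be the number of subsets of $\bar A$ of size at least $z_0$. Then $|\mathcal T\cap B|=L(A)Q_A$.

Taking the union of a $w$-subset of $A$ and one of these subsets of $\bar A$ is an injective operation. The union has size at least $(n+w)/2-2\sqrt n$. By Eq. (11), it follows that $\binom{|A|}wQ_A\le2^{0.74n}$ for large $n$.

Put $e=\max\{0,R-2/3\}$. Since $0.74-1/3<1-\omega$, Eq. (12) gives

$$|\mathcal T\cap B|\le16^r\max\{2^{n-w},\,p\,2^{0.74n}\}\le16^r\,2^{n-w+en}. \tag{14}$$

Substituting Eqs. (9), (13) and (14) into Eq. (10), we obtain

$$V\ge\frac{L([n])^2\,4^{-k-1}}{16\cdot2^{-k}\cdot16^r\,2^{n-w+en}}\ge2^{(R-e-3+2h(\omega)+\omega)n-O(\sqrt n)}.$$

By Eq. (11), the coefficient of $n$ equals $\min\{R,2/3\}-R_*$. ∎

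## Appendix B: A subspace with polynomial variance

We prove Theorem 3. Put $k=\lfloor0.45n\rfloor$ and $J=2^{\lfloor n/60\rfloor}$.

**An estimator for matrix entries.** Measure a qubit in a uniformly random Pauli basis, with outcome $z=\pm1$. For a bit $a$, the following values are unbiased estimators of the operators in the first column.

| Operator | Basis $X$ | Basis $Y$ | Basis $Z$ | Mean squared modulus |
|---|---|---|---|---|
| $\lvert a\rangle\langle a\rvert$ | $\frac34$ | $\frac34$ | $\frac32(-1)^az$ | $\frac98$ |
| $\lvert a\rangle\langle a+1\rvert$ | $\frac32z$ | $\frac32i(-1)^az$ | $0$ | $\frac32$ |

In the first row, the coefficient of the identity is split between the $X$ and $Y$ bases. Multiplying over the qubits gives an unbiased estimator $g_{x,x'}(B,z)$ of $\mathrm{Tr}(\sigma|x\rangle\langle x'|)$. Its modulus depends only on $B$, so for every $\sigma$,

$$\mathbb E|g_{x,x'}|^2=\varphi(x+x'),\qquad\varphi(u)=(9/8)^{n-|u|}(3/2)^{|u|}. \tag{15}$$

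For a random code of dimension $k$, the mean of $2^{-k}\sum_{u\in C}\varphi(u)$ is at most $2^{-k}(9/8)^n+(21/16)^n\le2(21/16)^n$. Since $0.45<R_*$, Markov's inequality and Eq. (7) allow us to fix a code with

$$\kappa\le2,\qquad2^{-k}\sum_{u\in C}\varphi(u)\le4\,(21/16)^n. \tag{16}$$

**The subspace.** Let $S$ be a matrix of independent uniform signs, with rows indexed by $C$ and $J$ columns. Let $E$ be the span of the vectors

$$|e_j\rangle=2^{-k/2}\sum_{x\in C}S_{xj}|x\rangle .$$

The function $\Gamma_{x,j}=2^{-k/2}\sum_{x'\in C}S_{x'j}\,g_{x,x'}$ is an unbiased estimator of $\mathrm{Tr}(\sigma|x\rangle\langle e_j|)$. For an absolute constant $K$, the following properties hold together with probability $1-o(1)$.

(a) $\|S\phi\|^2\ge2^{k-1}\|\phi\|^2$ for all $\phi\in\mathbb C^J$. Also, $\|S_T\|^2\le K(J+n|T|)$ for every nonempty $T\subseteq C$, where $S_T$ is the submatrix with rows in $T$.

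(b) $|\Gamma_{x,j}|^2\le Kn\,2^{-k}\sum_{x'\in C}|g_{x,x'}|^2$ for all $x\in C$, all $j$ and all $(B,z)$.

(c) $|\langle e_j|P|e_l\rangle|^2\le Kn\,2^{-k}$ for all $j,l$ and all $P\notin\mathcal Z$.

For (a), we use Theorem 5.39 of Ref. [16]. It gives absolute constants $c,c'>0$ such that the singular values of an $m\times J$ matrix of independent signs lie in $\sqrt m\pm(c'\sqrt J+t)$, except with probability $2e^{-ct^2}$. Taking $m=2^k$ and $t=2^{k/2}/10$ gives the first statement. For the second, take $m=|T|$ and $t^2=2nm/c$, and sum the failure probabilities over the at most $2^{nm}$ sets of each size $m$.

Property (b) follows from Hoeffding's inequality for the real and imaginary parts, and a union bound over $2^kJ6^n$ choices.

For (c), let $P$ be proportional to $X^uZ^t$. The matrix element vanishes if $u\notin C$. Otherwise its modulus is $2^{-k}|\sum_{x\in C}(-1)^{t\cdot x}S_{x+u,j}S_{xl}|$, and there are three cases.

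- If $j\ne l$, the products are independent uniform signs.
- If $j=l$ and $u\neq0$, pairing $x$ with $x+u$ leaves $2^{k-1}$ independent signs, with coefficients of modulus at most two.
- If $j=l$ and $u=0$, the sum vanishes because $t\notin C^\perp$.

Hoeffding's inequality and a union bound over $J^24^n$ choices prove (c).

Fix a matrix $S$ with these properties. By (a), $\dim E=J$. By (b) and Eqs. (15) and (16), for every $\sigma$,

$$\mathbb E|\Gamma_{x,j}|^2\le4Kn\,(21/16)^n. \tag{17}$$

**Separating the large amplitudes.** Let $|\psi\rangle=\sum_j\phi_j|e_j\rangle=\sum_xc_x|x\rangle$ be a unit vector. Property (a) gives $\|\phi\|^2\le2$, and hence $\|\phi\|_1^2\le2J$. Define

$$T=\{x:\ |c_x|^2>4Kn2^{-k}\},\qquad|\chi\rangle=\sum_{x\in T}c_x|x\rangle,\qquad|\psi'\rangle=|\psi\rangle-|\chi\rangle .$$

Again by (a),

$$4Kn|T|\le\|S_T\phi\|^2\le2K(J+n|T|).$$

It follows that $n|T|\le J$ and $\|\chi\|^2\le4KJ2^{-k}$. Therefore

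$$\|\chi\|_1^2\le|T|\,\|\chi\|^2\le4KJ^22^{-k}/n. \tag{18}$$

Now decompose the target as

$$\rho=|\psi'\rangle\langle\psi'|+\Big(|\chi\rangle\langle\psi|+|\psi\rangle\langle\chi|-|\chi\rangle\langle\chi|\Big).$$

For the first term, Eq. (6) with $\lambda=4Kn$ gives an unbiased estimator $X_1$ with $\mathbb EX_1^2\le64K^2n^2$. For the term in parentheses, a uniformly random basis gives the unbiased estimator

$$X_2=2\,\mathrm{Re}\sum_{x\in T}\sum_jc_x\overline{\phi_j}\,\Gamma_{x,j}-\mathrm{Re}\sum_{x,x'\in T}c_x\overline{c_{x'}}\,g_{x,x'}.$$

The triangle inequality in $L^2$, with Eqs. (15) and (17), gives

$$\big(\mathbb EX_2^2\big)^{1/2}\le2\|\chi\|_1\|\phi\|_1\sqrt{4Kn(21/16)^n}+\|\chi\|_1^2\,(3/2)^{n/2}.$$

By Eq. (18),

$$\mathbb EX_2^2=O\big(J^32^{-k}(21/16)^n\big)+O\big(J^44^{-k}(3/2)^n\big)=o(1),$$

because $3/60+\log_2(21/16)<0.443<0.45$ and $4/60+\log_2(3/2)<0.9$.

Finally, choose between the two experiments with a fair coin, and output $2X_1$ or $2X_2$ accordingly. This estimator is unbiased and has second moment $O(n^2)$ for every $\sigma$. Its distribution of bases depends only on $C$.

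**The ungrouped cost.** By (c), every $P\notin\mathcal Z$ satisfies

$$|\langle P\rangle|\le\|\phi\|_1^2\sqrt{Kn2^{-k}}\le2J\sqrt{Kn2^{-k}} .$$

Equation (8) then gives $N=\Omega\big(2^k/(nJ^2\epsilon^2)\big)$. This is $\Omega(d^{0.41}/\epsilon^2)$, since $0.45-2/60>0.41$. ∎
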